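# Universal Realizability Forces Lumpable State Partitions, Even for Nonlinear Value Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizability asks a function class to contain an optimal value function, while Bellman completeness asks it to contain every Bellman update of its members. A recent theorem shows that, on a finite state space, a linear space that contains the constants and is complete for all of its own rewards is the space of block-constant functions of a lumpable partition. We reach the same conclusion without completeness, linearity, or finiteness of the state space. Take a discounted Markov decision process (MDP) with at least two actions, and any class of bounded functions that has finite pseudo-dimension and is invariant under affine maps of its output. We prove that the class realizes the optimal value of every reward it can express exactly when it is the block space of a finite lumpable partition. No convexity, closedness, or parameterization is assumed. The proof combines a rank inequality with the Borsuk–Ulam theorem. It also shows that reusing optimal values as rewards for $N$ rounds either generates a finite bisimulation quotient exactly or raises the dimension above $\sqrt{2N}-5/2$.

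## 1 Introduction

Guarantees for value-based reinforcement learning usually assume realizability or Bellman completeness (Chen & Jiang, 2019). For a single task the two are far apart, and realizability with coverage does not suffice for efficient offline learning (Foster et al., 2022). A representation is often meant to serve many tasks, however, and it is usually nonlinear. Suppose that such a class contains the optimal value of every task whose rewards it can express. What does this say about the class and the dynamics?

Work on state abstraction supplies the standard examples, namely the block-constant functions of a lumpable partition (Givan et al., 2003; Li et al., 2006). Chen & Jiang (2019) relate completeness to bisimulation when the class is already known to be piecewise constant. The closest result is Theorem 3 of Anonymous (2026), which derives the partition itself. It assumes a finite state space, a linear space containing the constants, and closure under all Bellman updates with represented rewards and continuations. Its proof takes zero continuation, so that the update is the pointwise maximum $f\vee g$ of two rewards.

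Realizability offers no continuation to choose. Even if all actions share one kernel $P$, we learn only that the class contains $(I-\gamma P)^{-1}(f\vee g)$. A nonlinear class can be mapped strictly into itself by this resolvent, so we cannot undo it. With different kernels, the resolvent also depends on the optimal policy. We therefore count the degrees of freedom that an optimal value retains from its rewards. This count finds a small open piece of a block space inside the class, and a topological argument then produces a whole one.

Our contributions are as follows.

1. We prove that universal realizability is equivalent to being the block space of a finite lumpable partition (Theorem 8). The result covers arbitrary measurable state spaces and nonlinear classes, and it contains Theorem 3 of Anonymous (2026) as a special case.
2. We prove a version that assumes no closure under planning (Theorem 9). If $d(d+5)/2$ rounds of planning leave the dimension at most $d$, then they have generated a lumpable block space exactly.
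3. We show that the characterization is stable on finite state spaces (Corollary 11), and that none of its assumptions on the class can be dropped (Appendix C).

## 2 Preliminaries

### 2.1 Optimal Values and Represented Value Classes

Let $S$ be a nonempty measurable space, and let $\mathcal B$ be the bounded measurable real functions on $S$ with the sup norm. We identify real numbers with constant functions. The action set $A$ is finite with $|A|\ge2$, each action $c$ has a Markov kernel $P_c$, and $\gamma\in(0,1)$. For $r\in\mathcal B^A$, the operator
$$B_rv=\max_{c\in A}\{r_c+\gamma P_cv\}$$
is a contraction on $\mathcal B$. Its fixed point is the optimal value $V_r^*$ (Puterman, 1994).

**Definition 1** (Value class). A *value class* is a nonempty set $F\subseteq\mathcal B$ such that $\alpha f+\beta\in F$ for all $f\in F$ and $\alpha,\beta\in\mathbb R$. Its *interpolation dimension* is
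$$\operatorname{idim}F=\sup\{|T|:\ T\subseteq S\text{ finite},\ F|_T\text{ has nonempty interior in }\mathbb R^T\}.$$

Sums of members need not be members. Examples include the decision trees of a given size and, on a compact domain, the networks of a given architecture with an affine output layer.

The interpolation dimension is at most $|S|$ and at most the dimension of the span of $F$. It is at most the pseudo-dimension, because an open set contains a cube whose center witnesses shattering. It is also at most $p$ when $F=\{f_w:w\in\mathbb R^p\}$ and each map $w\mapsto f_w(s)$ is locally Lipschitz, since $F|_T$ is then a null set for $|T|>p$.

**Definition 2** (Universal realizability). A value class $F$ is *universally realizable* if $V_r^*\in F$ for all $r\in F^A$. Following Anonymous (2026), it is *universally Bellman complete* if $B_rv\in F$ for all $r\in F^A$ and $v\in F$.

One round of planning turns $F$ into the value class
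$$F^+=F\cup\{\alpha V_r^*+\beta:\ r\in F^A,\ \alpha,\beta\in\mathbb R\}.$$
Put $F^{(0)}=F$ and $F^{(j+1)}=(F^{(j)})^+$. Universal realizability means $F^+=F$.

### 2.2 State Partitions and Lumpability

Let $\mathcal P=\{C_1,\dots,C_k\}$ partition $S$ into nonempty measurable sets. We call $F_{\mathcal P}=\operatorname{span}\{\mathbf 1_{C_1},\dots,\mathbf 1_{C_k}\}$ a *$k$-block space*. The partition is *lumpable* if $s\mapsto P_c(s,C_j)$ is constant on each block for all $c$ and $j$. Equivalently, $P_cF_{\mathcal P}\subseteq F_{\mathcal P}$ for all $c$.

## 3 Structural Consequences of Universal Realizability

We study what happens when planning fails to increase the dimension of a class. The first part of the argument is local and finds the blocks. The second is global and shows that all block-constant functions, and no others, are represented. Full proofs are in Appendix A.

### 3.1 From Optimal Values to Partition and Lumpability

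Fix two distinct actions $a,b$. For each action $c$, write $M_c=I-\gamma P_c$ and $R_c=M_c^{-1}$. Let $V(f,g)$ be the optimal value when only $a$ and $b$ are available, with rewards $f$ and $g$. Define the action gap
$$\Delta(f,g)=f-g+\gamma(P_a-P_b)V(f,g).$$
With $x_\pm=\max\{\pm x,0\}$, the Bellman equation becomes
$$M_aV=f+\Delta_-,\qquad M_bV=g+\Delta_+. \tag{1}$$
Thus $V$ reveals $f$ wherever $a$ is optimal and reveals $g$ wherever $b$ is optimal.

**Rank and the Induced Partition.** A *patch* in a value class $G$ is a locally Lipschitz map $\psi$ from an open subset of some $\mathbb R^m$ into $G$. For finite $T\subseteq S$, write $\psi_T(\theta)=\psi(\theta)|_T$. The *rank* $\operatorname{rk}G$ is the supremum of $|T|$ over all $T$ and all patches for which the Jacobian $D\psi_T$ has rank $|T|$ on a set of positive measure. Rank is monotone in $G$, and $1\le\operatorname{rk}G\le\operatorname{idim}G$ (Appendix A.1). This definition requires no regularity of $G$.

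**Lemma 3** (Rank inequality). *Suppose $\operatorname{rk}G^+\le k$. Let $\psi,\psi'$ be patches in $G$ and let $X,Y\subseteq S$ be finite. For almost every $(\theta,\theta')$ at which $\Delta(\psi(\theta),\psi'(\theta'))$ is nonnegative on $X$ and nonpositive on $Y$,*
$$\operatorname{rank}D\psi_X(\theta)+\operatorname{rank}D\psi'_Y(\theta')\le k.$$

*Proof idea:* By (1), both restrictions are linear measurements of a single patch in $G^+$.

**Lemma 4** (Patches of maximal rank contain block functions). *Suppose $\operatorname{rk}G^+\le k$. Let $\psi$ be a patch in $G$ such that $D\psi_T$ has rank $k=|T|$ on a set of positive measure. Then the image of $\psi$ contains a nonempty relatively open subset of a $k$-block space.*

*Proof idea:* The gradient at any further state is a combination of the gradients at $T$. If two coefficients were nonzero, Lemma 3 would force the two corresponding states to switch actions together. A fixed-point argument rules this out. Affine invariance then shows that every state copies the value of a state in $T$.

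**From an Open Piece to the Whole Space.** For a finite-dimensional space $L$, let $\operatorname{int}_LG$ denote the interior of $G\cap L$ relative to $L$. The piece found above may be a narrow cone, and planning may move it to another space. The next lemma controls this motion.

**Lemma 5** (Transport). *Suppose $\operatorname{rk}G^+\le k$, and let $L$ be a $k$-block space with $U=\operatorname{int}_LG\neq\emptyset$. Then $R_aL=R_bL$. Calling this space $W$, we have $V(U\times U)\subseteq\operatorname{int}_WG^+$.*

*Proof idea:* Lemma 3 provides block-constant optimal policies, so $V$ is piecewise linear on $U\times U$. Neighboring linear pieces have the same range.

**Lemma 6** (A whole block space). *If $\operatorname{rk}G=\operatorname{rk}G^{(k+1)}=k<\infty$, then $G^{(k)}$ contains a $k$-block space.*

*Proof idea:* Increasing a constant bonus for action $b$ deforms $R_af$ into a function that does not depend on $f$. Each round of planning therefore extends an odd map on a sphere to an odd map on a sphere of one higher dimension, while staying in the relative interior. After $k$ rounds, the Borsuk–Ulam theorem puts zero in that interior.

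**Lemma 7** (Nothing else is represented). *If $\operatorname{rk}G^+\le k$ and $G$ contains a $k$-block space $L$, then $G=L$.*

*Proof idea:* Rewards in $L$ can make $b$ optimal on exactly one chosen block. A member of $G$ that varies on this block would then violate Lemma 3.

### 3.2 Exact Characterization

**Theorem 8** (Universal realizability characterization). *Let $F$ be a value class with $\operatorname{idim}F<\infty$. The following are equivalent.*

1. *$F$ is universally realizable.*
2. *$F$ is universally Bellman complete.*
3. *$F=F_{\mathcal P}$ for a finite lumpable partition $\mathcal P$.*

*The partition is unique and has $\operatorname{idim}F$ blocks.*

*Proof idea:* If $F^+=F$, Lemmas 6 and 7 show that $F$ is a block space. Linearity is now available, so $R_cF\subseteq F$ implies $P_cF\subseteq F$.

The new implication is $1\Rightarrow3$. The implication $2\Rightarrow3$ combines the probes of Anonymous (2026) with the lattice interpolation argument of Stone (1948), and the converses are standard.

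When $S$ is finite, the dimension condition holds automatically. A complete linear space is then universally realizable, because it contains the limit of value iteration. Hence $1\Rightarrow3$ already contains the necessity direction of the earlier theorem.

## 4 Consequences for Planning and Approximation

### 4.1 Finitely Many Rounds of Planning

One might avoid Theorem 8 by allowing a larger class after each round. The lemmas also show how much larger it must become.

**Theorem 9** (Generation or growth). *Let $F$ be any value class, let $d\ge1$ be an integer, and let $N\ge d(d+5)/2$. If $\operatorname{idim}F^{(N)}\le d$, then $F^{(N)}=F_{\mathcal P}$ for a lumpable partition $\mathcal P$ with at most $d$ blocks. It is the coarsest lumpable partition whose block space contains $F$.*

*Proof idea:* If the rank stays equal to $k$ for $k+2$ rounds, the process has terminated. Sum over $k\le d$.

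**Corollary 10.**

*(a) Suppose that $r\in\mathcal B^A$ is block-constant for some finite lumpable partition, and that the coarsest one has $d$ blocks. Let $F=\{\alpha r_c+\beta:c\in A,\ \alpha,\beta\in\mathbb R\}$. Then $F^{(d(d+5)/2)}$ consists of all functions constant on these blocks.*

*(b) If a value class $F$ contains a function with infinite range, then for all kernels and all $N$,*
$$\operatorname{idim}F^{(N)}>\sqrt{2N}-\tfrac52 .$$

Part (a) is a Stone–Weierstrass theorem for planning. Solving tasks and applying affine maps to their values generates every bisimulation-invariant function exactly, although adding two functions is not an allowed operation.

Part (b) applies to any fixed network architecture on $[0,1]^p$ with locally Lipschitz activations and an affine output layer. Unless all its functions are constant, such a class is not universally realizable for any dynamics.

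### 4.2 Approximate Realizability

**Corollary 11** (Stability). *Fix finite $S$ and $A$, a discount $\gamma$, and $\delta>0$. There is $\varepsilon>0$ with the following property, for all kernels and all value classes $F$. Suppose that $\operatorname{dist}_\infty(V_r^*,F)\le\varepsilon$ whenever $r\in F^A$ and $\max_c\|r_c\|_\infty\le1$. Then, for some partition $\mathcal P$, the unit balls of $F$ and $F_{\mathcal P}$ are within Hausdorff distance $\delta$, and the kernels are entrywise within $\delta$ of kernels for which $\mathcal P$ is lumpable.*

*Proof idea:* A limit of value classes is a value class, so Theorem 8 applies to a limit of counterexamples.

## 5 Conclusion

A value class of finite interpolation dimension that solves all of its own tasks is a lumpable state aggregation. In particular, it is automatically linear and Bellman complete. The result concerns state values and rewards ranging over the whole class, and it makes no claim about a single reward. Two quantitative questions remain open. The worst-case number of rounds in Theorem 9 lies between $d-2$ (Appendix C) and $d(d+5)/2$, and the modulus in Corollary 11 is not explicit.

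## References

Anonymous. Universal Bellman completeness forces lumpable state partitions. Submission to ICLR 2027, 2026.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, and A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*, 2022.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

C. Grimm, A. Barreto, G. Farquhar, D. Silver, and S. Singh. Proper value equivalence. *NeurIPS*, 2021.

W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104, 1997.

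L. Lehnert and M. L. Littman. Successor features combine elements of model-free and model-based reinforcement learning. *JMLR*, 21, 2020.

L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

M. H. Stone. The generalized Weierstrass approximation theorem. *Mathematics Magazine*, 21, 1948.

A. Touati and Y. Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

C. Zheng, R. K. Jayanth, and B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

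## A Proofs of the Structural Results

### A.1 Standard tools and elementary identities

Besides Fubini's theorem and the Lebesgue density theorem, we use the following classical facts.

- **(T1)** Locally Lipschitz maps between Euclidean spaces are differentiable almost everywhere. If two such maps agree on a measurable set, their derivatives agree almost everywhere on that set (Evans & Gariepy, 1992).
- **(T2)** If a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ has singular derivative almost everywhere on a measurable set, then the image of that set is null. This follows from the area formula (Evans & Gariepy, 1992).
- **(T3)** A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th component is positive on one face orthogonal to the $i$th axis and negative on the opposite face (Poincaré–Miranda; Kulpa, 1997).
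- **(T4)** Every continuous odd map from the sphere $\mathbb S^k$ to $\mathbb R^k$ has a zero (Borsuk–Ulam; Matoušek, 2003).

If a continuous map has a surjective derivative at a point, then the image of every neighborhood of that point has nonempty interior. To see this, precompose with a right inverse of the derivative and apply (T3) on a small cube. Hence $\operatorname{rk}G\le\operatorname{idim}G$. The constants give $\operatorname{rk}G\ge1$.

The maps $V$ and $\Delta$ are globally Lipschitz, by contraction. Identity (1) also characterizes them. If $M_av=f+h_-$ and $M_bv=g+h_+$, the two action values at $v$ are $v-h_-$ and $v-h_+$, so $v=V(f,g)$ and $h=\Delta(f,g)$. This gives the shaping identity of Ng et al. (1999),
$$V(f+M_ah,\ g+M_bh)=V(f,g)+h. \tag{2}$$
It also gives, for all sufficiently large $\tau$ and uniformly over bounded sets of $f,g$,
$$\begin{aligned}V(f,g-\tau)&=R_af,&\Delta(f,g-\tau)&=\tau+M_bR_af-g,\\ V(f,g+\tau)&=R_b(g+\tau),&\Delta(f,g+\tau)&=-\tau+f-M_aR_bg.\end{aligned} \tag{3}$$

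Finally, a sufficiently negative constant reward makes an action suboptimal everywhere. This is the action isolation of Anonymous (2026). Since a value class $G$ contains the constants,
$$V(f,g)\in G^+\quad\text{and}\quad R_cf\in G^+\qquad(f,g\in G,\ c\in A). \tag{4}$$

### A.2 Proof of Lemma 3

We first extend the rank bound from states to measures.

**Claim.** *Let $\varphi$ be a patch in a class of rank at most $k$. For any finite family of finite signed measures $\mu_i$, the gradients of the functions $\theta\mapsto\int\varphi(\theta)\,d\mu_i$ span at most $k$ dimensions almost everywhere.*

Put
$$q_\ell(\theta,s)=\limsup_{n\to\infty}\,n\,[\varphi(\theta+e_\ell/n)(s)-\varphi(\theta)(s)].$$
The function $\varphi(\theta)(s)$ is continuous in $\theta$ and measurable in $s$, so $q_\ell$ is jointly measurable. For fixed $\theta$ and large $n$, the difference quotients are bounded uniformly in $s$. For fixed $s$, they converge for almost every $\theta$ by (T1). Fubini's theorem and dominated convergence give
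$$\partial_\ell\int\varphi(\theta)\,d\mu_i=\int q_\ell(\theta,s)\,\mu_i(ds)$$
for almost every $\theta$. By multilinearity, every minor of order $k+1$ has the form
$$\int\det\big[q_{\ell_j}(\theta,s_i)\big]_{i,j=0}^k\ \mu_0(ds_0)\cdots\mu_k(ds_k).$$
For each fixed $(s_0,\dots,s_k)$, the integrand vanishes for almost every $\theta$, by the definition of rank. A second application of Fubini's theorem proves the claim.

By (4), $v(\theta,\theta')=V(\psi(\theta),\psi'(\theta'))$ is a patch in $G^+$. The number $(M_cv)(s)$ is the integral of $v$ against $\delta_s-\gamma P_c(s,\cdot)$. Hence the map $\big((M_av)|_X,(M_bv)|_Y\big)$ has Jacobian of rank at most $k$ almost everywhere. On the set where the sign conditions hold, this map equals $(\psi_X(\theta),\psi'_Y(\theta'))$ by (1). The latter has a block-diagonal Jacobian, and (T1) finishes the proof. ∎

We will use the following consequence under the hypotheses of Lemma 3.

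**(⋆)** *Let $Z$ consist of $k+1$ states, including two distinct states $s,s'$. Then $\Delta(s)\Delta(s')>0$ for almost every $(\theta,\theta')$ at which the Jacobians of both patches have rank $k$ on $Z\setminus\{s\}$ and on $Z\setminus\{s'\}$.*

Indeed, if $\Delta(s)\Delta(s')\le0$, we can split $Z$ into disjoint sets $X,Y$ that separate $s$ from $s'$ and satisfy the sign conditions. The two ranks are then $|X|$ and $|Y|$, which sum to $k+1$. There are only finitely many splittings, so this happens on a null set.

### A.3 Proof of Lemma 4

Choose $k$ parameters whose minor is nonzero on a set of positive measure. By Fubini's theorem, we can freeze the other parameters so that this remains true. We may thus assume that $\psi$ is defined on an open set $\Omega\subseteq\mathbb R^k$, and that the set $E$ where $D\psi_T$ exists and is invertible has positive measure.

Write $T=\{s_1,\dots,s_k\}$ and $\psi_i(\theta)=\psi(\theta)(s_i)$. In Steps 1 and 2, fix a state $s_0\notin T$ and put $Z=T\cup\{s_0\}$. For almost every $\theta\in E$ there are unique coefficients with
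$$\nabla\psi_0(\theta)=\sum_{i=1}^k\lambda_i(\theta)\nabla\psi_i(\theta). \tag{5}$$

**Step 1: almost everywhere on $E$, at most one coefficient is nonzero.** Otherwise, after relabeling, $\lambda_1\lambda_2\ne0$ on a set $E_1\subseteq E$ of positive measure. As functions of $(\theta,\theta',t)\in\Omega\times\Omega\times\mathbb R$, define
$$v=V(\psi(\theta),\psi(\theta')+t),\qquad\Delta_i=\Delta(\psi(\theta),\psi(\theta')+t)(s_i),\qquad u=\Delta_1+\Delta_2 .$$
On $E_1$, removing either $s_1$ or $s_2$ from $Z$ leaves $k$ independent gradients. By (⋆), $\Delta_1\Delta_2>0$ almost everywhere on $E_1\times E_1\times\mathbb R$. Let $K_1$ be the support in $\Omega$ of Lebesgue measure restricted to $E_1$. By continuity, $\Delta_1\Delta_2\ge0$ on all of $K_1\times K_1\times\mathbb R$. Hence $|\Delta_1|,|\Delta_2|\le|u|$ there.

Choose a density point of $E_1$ that belongs to $E_1$. After an affine change of parameters, this point is $0$ and $\psi_T(\theta)=y+\theta+o(|\theta|)$. By density, every point of $[-\epsilon,\epsilon]^k$ is within $o(\epsilon)$ of $K_1$. The $\Delta_i$ are Lipschitz in $(\theta,\theta')$ near the origin, uniformly in $t$. We can therefore fix $\epsilon>0$ such that, for all $\theta,\theta'\in[-\epsilon,\epsilon]^k$ and all $t$,
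$$|\psi_i(\theta)-y_i-\theta_i|\le\epsilon/8\quad(1\le i\le k),\qquad|\Delta_i|\le|u|+\epsilon/8\quad(i=1,2). \tag{6}$$
By (3), we can choose $\tau$ so that $u>\epsilon$ at $t=-\tau$ and $u<-\epsilon$ at $t=\tau$.

On the box $Q=[-\epsilon,\epsilon]^{2k}\times[-\tau,\tau]$, define $\Xi=(\xi,\xi',u)\in\mathbb R^{2k+1}$ by
$$\xi_i=\psi_i(\theta)-y_i+\mathbf 1_{i\le2}(\Delta_i)_-,\qquad\xi_i'=\psi_i(\theta')-y_i+\mathbf 1_{i\le2}(\Delta_i)_+ . \tag{7}$$
We show that $\Xi(Q)$ is null and also contains a cube.

By (1), the same coordinates can be written as
$$\xi_i=(M_av)(s_i)-y_i-\mathbf 1_{i>2}(\Delta_i)_-,\qquad\xi'_i=(M_bv)(s_i)-t-y_i-\mathbf 1_{i>2}(\Delta_i)_+ .$$
By the claim in A.2, the gradients of all the $(M_av)(s_i)$ and $(M_bv)(s_i)$ together span at most $k$ dimensions almost everywhere. By (T1), the gradient of $(\Delta_i)_\pm$ is almost everywhere a multiple of $\nabla\Delta_i$. The rows of $D\Xi$ therefore require only the $k$ further vectors $\nabla\Delta_3,\dots,\nabla\Delta_k,\nabla t,\nabla u$. Thus $D\Xi$ has rank at most $2k$ almost everywhere, and $\Xi(Q)$ is null by (T2).

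Now form $\tilde\Xi$ by replacing $(\Delta_i)_\pm$ in (7) with $\min\{(\Delta_i)_\pm,\epsilon/4\}$. By (6), the first $2k$ coordinates of $\tilde\Xi$ differ from $(\theta,\theta')$ by at most $3\epsilon/8$. For any $z\in[-\epsilon/8,\epsilon/8]^{2k+1}$, (T3) gives a point of $Q$ where $\tilde\Xi=z$. At that point $|u|\le\epsilon/8$, so (6) gives $|\Delta_1|,|\Delta_2|\le\epsilon/4$. The truncation is inactive there, and $\Xi=z$. Hence $\Xi(Q)$ contains a cube, a contradiction.

**Step 2: the value at $s_0$ copies a value on $T$.** The map $(\theta,\alpha,\beta)\mapsto\alpha\psi(\theta)+\beta$ is a patch in $G$. Its Jacobian on $Z$ is $[\alpha D\psi_Z(\theta),\ \psi_Z(\theta),\ \mathbf 1]$, which has rank at most $k$ almost everywhere. So, for almost every $\theta\in E$, both $\mathbf 1$ and $\psi_Z(\theta)$ lie in the column space of $D\psi_Z(\theta)$. By (5),
$$\sum_i\lambda_i(\theta)=1,\qquad\psi_0(\theta)=\sum_i\lambda_i(\theta)\psi_i(\theta).$$
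With Step 1, this gives $\psi_0(\theta)\in\{\psi_1(\theta),\dots,\psi_k(\theta)\}$ almost everywhere on $E$.

This condition is closed in $\theta$. It therefore holds everywhere on the support $K\subseteq\Omega$ of Lebesgue measure restricted to $E$. Since $K$ does not depend on $s_0$,
$$\psi(\theta)(s)\in\{\psi_1(\theta),\dots,\psi_k(\theta)\}\qquad\text{for all }\theta\in K,\ s\in S. \tag{8}$$

**Step 3: an open set of block functions.** The set $E\setminus K$ is null. By (T1), so is $E\cap\{\psi_i=\psi_j\}$ for $1\le i<j\le k$. Choose $\theta_*\in E\cap K$ at which $\psi_1,\dots,\psi_k$ are distinct. By (8), the level sets of $\psi(\theta_*)$ form a measurable partition $\mathcal P$ with $k$ blocks, each containing one $s_i$.

Take a closed ball $O\subseteq\Omega$ around $\theta_*$ on which $\|\psi(\theta)-\psi(\theta_*)\|_\infty$ is less than half the distance between any two of these $k$ values. For $\theta\in O\cap K$, a state in the block of $s_i$ can only take the value $\psi_i(\theta)$ in (8). Thus $\psi(O\cap K)\subseteq F_{\mathcal P}$.

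Since $D\psi_T(\theta_*)$ is invertible, $\psi_T(O)$ contains an open ball. By (T2), $\psi_T(O\setminus K)$ is null. The compact set $\psi_T(O\cap K)$ therefore contains almost all of that ball, and hence all of it. Restriction to $T$ is an isomorphism from $F_{\mathcal P}$ to $\mathbb R^T$, which proves the lemma. ∎

### A.4 Proof of Lemma 5

Let $s\ne s'$ lie in one block of $L$. Form $Z$ from $s$, $s'$, and one state from each other block. Apply (⋆) with both patches equal to the inclusion of $U$ in $G$. By continuity, $\Delta(f,g)(s)\,\Delta(f,g)(s')\ge0$ for all $f,g\in U$. So for each such pair there is a union of blocks $X$ with $\Delta\ge0$ on $X$ and $\Delta\le0$ off $X$.

For a union of blocks $X$, put $M_X=\mathbf 1_XM_a+\mathbf 1_{X^c}M_b$. This operator equals $I-\gamma P$ for a Markov kernel $P$, so it is invertible. Define a linear map on $L\times L$ by
$$\Lambda_X(f,g)=M_X^{-1}(\mathbf 1_Xf+\mathbf 1_{X^c}g).$$
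Its range $W_X=M_X^{-1}L$ has dimension $k$. By (1), at each point of $U\times U$ the map $V$ agrees with some $\Lambda_X$.

Suppose that $X\ne X'$ and that $\Lambda_X-\Lambda_{X'}$ has rank at most one. After exchanging $X$ and $X'$ if necessary, take a block $C\subseteq X\setminus X'$. Then $\Lambda_X(0,\mathbf 1_C)=0$ and $\Lambda_{X'}(0,\mathbf 1_C)\ne0$. The range of the difference is therefore spanned by a vector of $W_{X'}$. This gives $W_X\subseteq W_{X'}$, and hence equality. Consequently, two of these maps with different ranges agree only on a subspace of codimension at least two.

The set $U$ is invariant under adding constants. It thus contains a nonempty convex open set $O$ with the same invariance. Remove the finitely many subspaces just described from $O\times O$. The remainder is connected and dense in $O\times O$. It is covered by the finitely many relatively closed sets $\{V=\Lambda_X\}$, and two of them with different ranges are disjoint there. So all those that meet it have the same range. By (3), both $\{V=\Lambda_S\}$ and $\{V=\Lambda_\emptyset\}$ contain nonempty open subsets of $O\times O$. Therefore $R_aL=R_bL=W$.

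It follows that $M_XW\subseteq L$ for every union of blocks $X$. By dimension, $W_X=W$, and so $V(U\times U)\subseteq W$. Finally, let $f,g\in U$ and let $h\in W$ be small. Then $f+M_ah$ and $g+M_bh$ lie in $U$. By (2) and (4), $V(f,g)+h\in G^+$. ∎

### A.5 Proof of Lemma 6

We construct $k$-block spaces $L_0,\dots,L_k$ such that $U_j=\operatorname{int}_{L_j}G^{(j)}$ is nonempty and
$$V(U_j\times U_j)\subseteq U_{j+1}\qquad(0\le j<k). \tag{9}$$
Lemma 4 provides $L_0$. Given $L_j$, Lemma 5 gives (9) with $L_{j+1}=R_aL_j$. This space has dimension $k$, so evaluation at some $k$ states is an isomorphism on it. Since $\operatorname{rk}G^{(j+2)}\le k$, Lemma 4 applies to the inclusion of $U_{j+1}$ in $G^{(j+1)}$. Thus $L_{j+1}$ contains an open subset of a $k$-block space, and it equals that space by dimension.

Each $U_j$ is invariant under negation and under adding constants. We build continuous odd maps $\sigma_j:\mathbb S^j\to U_j$. Start with $\sigma_0(\pm1)=\pm f$ for any $f\in U_0$. Given $\sigma_j$, fix $g\in U_j$. The image of $\sigma_j$ is compact, so (3) provides $\tau$ such that, for all $x\in\mathbb S^j$,
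$$V(\sigma_j(x),g-\tau)=R_a\sigma_j(x),\qquad V(\sigma_j(x),g+\tau)=R_b(g+\tau).$$
On the upper hemisphere of $\mathbb S^{j+1}$, set
$$\sigma_{j+1}\big(\sqrt{1-z^2}\,x,\ z\big)=V\big(\sigma_j(x),\ g+(2z-1)\tau\big),\qquad0\le z\le1 .$$
At $z=1$ the value does not depend on $x$, so the map is well defined and continuous. On the equator it equals $R_a\sigma_j$, which is odd. It therefore extends to a continuous odd map on $\mathbb S^{j+1}$. Its values lie in $U_{j+1}$ by (9) and symmetry.

Since $\dim L_k=k$, (T4) gives a zero of $\sigma_k$. Hence $G^{(k)}$ contains a neighborhood of $0$ in $L_k$. Scaling gives $L_k\subseteq G^{(k)}$. ∎

### A.6 Proof of Lemma 7

Suppose that $w\in G$ takes different values at two states $s,s'$ of a block $C$. Lemma 5 gives $R_aL=R_bL$. Therefore
$$v_0=R_b\mathbf 1_{S\setminus C},\qquad f_0=M_av_0-\mathbf 1_C$$
define a reward $f_0\in L$. We have $M_av_0=f_0+\mathbf 1_C$ and $M_bv_0=\mathbf 1_{S\setminus C}$. Since (1) characterizes the gap, $\Delta(f_0,0)=\mathbf 1_{S\setminus C}-\mathbf 1_C$.

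For $f\in L$ near $f_0$ and $(\alpha,\beta)$ near zero, $\Delta(f,\alpha w+\beta)$ remains positive off $C$ and negative on $C$. Apply Lemma 3 to the inclusion of $L$ and the patch $(\alpha,\beta)\mapsto\alpha w+\beta$. Let $X$ contain one state from each block other than $C$, and let $Y=\{s,s'\}$. We obtain $(k-1)+2\le k$, a contradiction. ∎

### A.7 Proof of Theorem 8

*$1\Rightarrow3$.* We have $F^{(j)}=F$ for all $j$, and $k=\operatorname{rk}F$ is finite. Lemmas 6 and 7 give $F=F_{\mathcal P}$. By (4), $R_cF\subseteq F$ for every action $c$. The map $R_c$ is injective and $F$ is a finite-dimensional linear space, so $R_cF=F$. Hence $M_cF=F$ and $P_cF\subseteq F$.

*$3\Rightarrow2$ and $3\Rightarrow1$.* The space $F_{\mathcal P}$ is preserved by sums, maxima, and every $P_c$, so it is preserved by $B_r$ for $r\in F_{\mathcal P}^A$. It is closed, so it also contains $V_r^*=\lim_nB_r^n0$.

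*$2\Rightarrow3$.* Give one action reward $g$, give all others reward $f$, and use zero continuation. This shows that $F$ is closed under maxima, and negation gives minima. Call two states equivalent if every member of $F$ agrees on them. Let $T$ be a finite set of pairwise inequivalent states and let $y\in\mathbb R^T$. For $s,s'\in T$, affine invariance provides $f_{ss'}\in F$ that agrees with $y$ at $s$ and $s'$. Then $\max_s\min_{s'}f_{ss'}$ belongs to $F$ and agrees with $y$ on $T$. So there are at most $\operatorname{idim}F$ equivalence classes, and $F$ consists of all functions constant on them. The classes are measurable because their indicators lie in $F$. Isolating an action $c$ with reward zero gives $\gamma P_cv\in F$ for all $v\in F$, which is lumpability.

Finally, $F_{\mathcal P}$ determines its blocks, and their number is its interpolation dimension. ∎

## B Proofs of the Consequences

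*Proof of Theorem 9.* The $N+1$ numbers $\operatorname{rk}F^{(j)}$, for $0\le j\le N$, are nondecreasing and lie in $\{1,\dots,d\}$. Since
$$N+1>\frac{d(d+5)}2=\sum_{k=1}^d(k+2),$$
some value $k$ occurs at consecutive indices $j,\dots,j+k+2$. Lemma 6 gives a $k$-block space $L\subseteq F^{(j+k)}$. Lemma 7, applied to $F^{(j+k+1)}$, gives $F^{(j+k+1)}=L$. Hence $F^{(j+k)}=L$ and $L^+=L$, so $F^{(N)}=L$. The partition of $L$ is lumpable by Theorem 8. Any lumpable block space that contains $F$ is universally realizable, so it contains every $F^{(j)}$ and hence $L$. ∎

*Proof of Corollary 10.* In (a), every $F^{(j)}$ lies in the given $d$-block space, so Theorem 9 applies. In (b), no $F^{(N)}$ is a block space. If $d=\operatorname{idim}F^{(N)}$ is finite, Theorem 9 therefore forces $d(d+5)>2N$, and so $(d+5/2)^2>2N$. ∎

*Proof of Corollary 11.* Suppose that $(F_m,P^m)$ is a counterexample for $\varepsilon=1/m$. Pass to a subsequence along which $P^m\to P$ and the closures of the unit balls of $F_m$ converge in Hausdorff distance to a compact set $K$. Let $F$ be the set of limits of convergent sequences $f_m\in F_m$. It is a value class. Its unit ball is $K$, as one sees by replacing $f_m$ with $f_m/\max\{1,\|f_m\|_\infty\}$.

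The optimal value is positively homogeneous in the reward and jointly continuous in the reward and the kernels. Hence $F$ is universally realizable for $P$. Theorem 8 gives $F=F_{\mathcal P}$ with $\mathcal P$ lumpable for $P$. For large $m$, this contradicts the choice of $(F_m,P^m)$. ∎

## C Boundary Examples

**The assumptions on the class.** With identity kernels, $V_r^*=(1-\gamma)^{-1}\max_cr_c$. When all rows of all kernels equal one distribution, $V_r^*$ is $\max_cr_c$ plus a constant. These formulas show that each class below is universally realizable, although none is a block space.

| Missing assumption | States and kernels | Class |
|---|---|---|
| Negation | $\{1,2\}$, identity | $\{f:f(1)\le f(2)\}$ |
| Positive scaling | $\{1,2\}$, equal rows | $\{f:\lvert f(1)-f(2)\rvert\le1\}$ |
| Adding constants | $\{1,2\}$, identity | $K\cup(-K)$, where $K=\{f:0\le f(1)\le f(2)\le2f(1)\}$ |
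| Finite dimension | $[0,1]$, identity | $C[0,1]$ |

A second action is also needed. With one action and the identity kernel, every value class is universally realizable. The analogous statement for action values is false as well. With equal rows, $Q_r^*(\cdot,c)$ is $r_c$ plus a constant, so it belongs to every value class that contains $r_c$.

**A lower bound on the number of rounds.** Let $|S|=d\ge3$ and $J=\mathbf 1\mathbf 1^\top/d$. Define $H$ by $He_i=e_{i+1}$ for $i<d$ and $H\mathbf 1=0$. For small $\eta>0$, define $P$ by
$$I-\gamma P=(I-\gamma J)(I+\eta H)^{-1}.$$
Then $P\mathbf 1=\mathbf 1$ and $P$ is close to $J$, so $P$ is stochastic. Give all actions this kernel. We have $V_r^*=R\max_cr_c$, where
$$R=I+\eta H+\frac{\gamma}{1-\gamma}J.$$
Start from $F=\operatorname{span}\{\mathbf 1,e_1\}$. By induction, $F^{(j)}\subseteq\operatorname{span}\{\mathbf 1,e_1,\dots,e_{j+1}\}$ for $j\le d-2$. The only $R$-invariant linear space containing $F$ is $\mathbb R^S$. Reaching a lumpable block space therefore takes at least $d-2$ rounds.

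## D Extended Background

Several lines of work study representations shared across tasks. Lehnert & Littman (2020) connect linear successor feature models with reward prediction and bisimulation. Touati & Ollivier (2021) learn one factorization for all rewards, and Zheng et al. (2026) give rank obstructions to its exactness. Chen et al. (2022) analyze nonlinear reward-free exploration under both realizability and completeness of action values. Proper value equivalence replaces Bellman updates by their fixed points when comparing models (Grimm et al., 2021). That replacement can enlarge the set of admissible models, whereas Theorem 8 shows that the corresponding replacement admits no new value classes of finite interpolation dimension.

Two further devices in the proof come from elsewhere. Sweeping a constant bonus for one action is the subsidy of Whittle (1988), although we need no indexability assumption. Extending an odd map over a hemisphere by a null-homotopy is a standard step in applications of the Borsuk–Ulam theorem (Matoušek, 2003).
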